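# FoldSecAgg: the Exact Cost of One-Shot Secure Aggregation When the Server Lies About Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In LightSecAgg, the server of a federated learning (FL) system announces which masked models it has received, and each user returns one short reply from which the sum of the masks is decoded. Nothing forces the server to make the same announcement to every user. We ask what one-shot recovery costs when the server may *equivocate* in this way. We first show that asynchronous LightSecAgg then reveals any chosen update, for every encoding matrix and every privacy threshold. We then determine the cost exactly. With $N$ users, $T$ colluders, $D\ge1$ dropouts and models of length $d$, information-theoretic privacy is possible if and only if $T+2D<N$, and the optimal reply length is $d/\lceil (N-T-2D)/2\rceil$. This is at least twice the honest-but-curious optimum. The lower bound allows a trusted dealer, nonlinear coding and constant error. Our matching protocol, FoldSecAgg, is perfectly private in both synchronous and asynchronous FL, and uses no dealer, signatures or consistency round. Its offline shares are within a factor $4$ of the smallest that users can deal on their own, and in synchronous FL they exceed those of LightSecAgg by a factor of only $1+O(1/(N-T-2D))$. The main tool is a lemma on folded Reed–Solomon codes: three random sharings exactly simulate an independent sharing for every possible announcement, provided each user answers once.

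## 1 Introduction

Secure aggregation lets a server learn the sum of many local models, and nothing else, even though some users drop out (Bonawitz et al., 2017). LightSecAgg (So et al., 2022) does this with a simple recovery phase. Every user distributes an MDS encoding of its mask in advance. The server announces the surviving users, and each user replies with the sum of the corresponding shares. Any $U=N-D$ replies of length $d/(U-T)$ determine the aggregate mask, and this length is optimal (Zhao & Sun, 2022). Shares created at different times can be added, so the same design works with an asynchronous buffer.

These guarantees assume that all users hear the same announcement. The announcement concerns the server's own inbox, however, and a user cannot check it without consulting other users. The usual remedy is a further round in which users sign and compare what they were told. That remedy gives up one-shot recovery. We study what can be achieved if one-shot recovery is kept.

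**Contributions.** A natural repair is to add noise to the MDS encoding until two different announcements cannot both collect $U$ replies, and to forbid users from using a share twice. We show that this repair fails. In asynchronous LightSecAgg, a server with one colluder recovers a chosen update in $\lceil (U-1)/D\rceil$ rounds, whatever the amount of noise (Proposition 1).

We then find the optimal reply length over all one-shot protocols. If an equivocating server is to learn at most $L$ aggregates in a synchronous round, where $1\le L<N-T$, the optimum is

$$
\frac{d}{\,U-T-\left\lfloor \frac{N-T}{L+1}\right\rfloor\,},
$$

and no protocol exists when the denominator is not positive (Theorems 1 and 2). Full privacy is the case $L=1$. In that case the same formula is optimal in asynchronous FL, where our protocol confines the server to aggregates over pairwise disjoint sets of honest updates.

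The protocol keeps the structure of LightSecAgg. Each update is dealt by its owner alone, and users never have to agree on a round, a buffer, or which shares were delivered. We also prove a lower bound on the share size of such protocols, which ours meets up to a small factor. When $N-T-2D$ is linear in $N$ and buffers contain many honest updates, protection against equivocation is asymptotically free in the offline phase.

**Related works.** Zhao & Sun (2022) determined the optimal rates for an honest-but-curious server. Their dealer draws independent noise for each of the exponentially many survivor sets. Our construction can be read as a cheap, dealer-free simulation of that independence. Recent work treats key distribution (Yi et al., 2026), further resource tradeoffs under dropouts (Zhu et al., 2026) and decentralized networks (Li et al., 2026). To our knowledge, none of these capacity results lets the server announce different sets to different users.

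Equivocation is well known in computationally secure aggregation. Bonawitz et al. (2017), Bell et al. (2020) and Ma et al. (2023) prevent it with signatures and extra interaction. The closest work is OPA (Karthikeyan & Polychroniadou, 2025), in which committee members speak once. Among other tools, it uses a gap between the reconstruction and corruption thresholds, which in our notation is $U>(N+T)/2$. This quorum condition is therefore not new. Our contributions are the exact rate, its converse, and a perfectly private construction with nearly optimal shares. Our attacks concern LightSecAgg outside the threat model claimed for it, and we make no claim against OPA.

Several ingredients are borrowed. Pasquini et al. (2022) bind pseudorandom masks to the server's message, in order to stop a different attack. Bivariate polynomials serve as distributed random functions in Naor et al. (1999), where the degree grows with the number of evaluations. We use packed secret sharing (Franklin & Yung, 1992) and Vandermonde randomness extraction (Damgård & Nielsen, 2007). Folded Reed–Solomon codes are from Guruswami & Rudra (2008), and the determinant argument in Lemma 1 is the folded Wronskian method of Guruswami & Kopparty (2016), which also underlies the list-decoding bounds of Chen & Zhang (2025).

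## 2 Problem Setting

There are $N$ users and integers $0\le T<U\le N-1$, with $D=N-U$. Each *update* $a$ in a finite set $\mathcal A$ has an owner $o(a)\in[N]$ and a model $\mathbf x_a\in\mathbb F_q^d$. A *request* is a vector $w$ from a public family $\mathcal W\subseteq\mathbb F_q^{\mathcal A}$, and it asks for $\sum_a w_a\mathbf x_a$. We consider two settings.

- **Synchronous FL.** Each user owns one update and answers at most one request. The family $\mathcal W$ consists of the indicator vectors of sets of at least $U$ users. We put $K=U$.
- **Asynchronous FL.** Each user owns two or more updates, and the buffer size $K$ satisfies $T+2\le K\le N$. The support of every request has at least $K$ distinct owners, and $\mathcal W$ contains the indicator vector of every set of $K$ updates with distinct owners. Otherwise $\mathcal W$ is arbitrary, so staleness weights are allowed. A user answers any number of requests, as long as their supports are pairwise disjoint.

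The bound $K\ge T+2$ prevents the server from isolating an update by filling the rest of a buffer with colluders. Throughout, we write

$$n=N-T,\qquad u=U-T,\qquad \kappa=K-T .$$

A *one-shot protocol* has three phases. First, users obtain keys that are independent of the models, possibly from a trusted dealer. Second, each owner uploads a function of its model and keys. Third, a user who receives a request returns a *reply*, computed from the request, its keys and its own models. We denote the maximum reply length, in symbols of $\mathbb F_q$, by $\rho$.

The protocol is *locally dealt* if, as in LightSecAgg, the owner of each update uses fresh private randomness to generate a mask and $N$ *shares*, one for each user including itself. Shares travel over private authenticated channels. The upload depends only on the model and its mask. A reply depends only on the request and the replier's shares of the updates in its support, and a user who lacks one of these shares does not reply. We denote the maximum share length by $\sigma$.

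We require the following guarantees.

- **Dropout-resiliency guarantee.** For all models and all $w\in\mathcal W$, the uploads in the support of $w$ and the replies of any $U$ users to $w$ yield $\sum_a w_a\mathbf x_a$, except with probability $\delta$. In synchronous FL this is required only of repliers in the support of $w$.
- **Threat model and privacy guarantee.** An unbounded adversary controls the server and a fixed set $\mathcal T$ of at most $T$ users. The other users and their updates are *honest*. The adversary sees all uploads, may withhold shares, may deal arbitrary shares for its own updates, and chooses each user's requests adaptively. The protocol is *$L$-private with error $\varepsilon$* if for every adversary there is a simulator that, for all honest models, reproduces the adversary's view within statistical distance $\varepsilon$. The simulator's only access to the models is an oracle that maps $w\in\mathcal W$ to $\sum_{a\text{ honest}}w_a\mathbf x_a$. In synchronous FL it may make at most $L$ queries. In asynchronous FL each honest update may lie in the support of at most $L$ queries.

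A $1$-private protocol thus reveals only what a truthful server could have learned. The definition does not address a server that manipulates the training itself (Pasquini et al., 2022).

**Goal.** We want to know when an $L$-private one-shot protocol exists, and how small $\rho$ and $\sigma$ can be.

## 3 Overview of the Baseline Protocol: LightSecAgg Under Equivocation

In LightSecAgg, the owner of $a$ uploads $\mathbf x_a+\mathbf z_a$. It encodes $\mathbf z_a$, together with random noise, by an $(N,U)$ MDS code and gives the $j$th coded symbol $[\tilde{\mathbf z}_a]_j$ to user $j$. The reply of user $j$ to $w$ is $\sum_a w_a[\tilde{\mathbf z}_a]_j$.

Counting the users who answered each request does not show that this is private, because replies to different requests can be combined. Take $N=3$, $U=2$, no colluders and a prime $q\ge5$. Let user $j$ hold $f_a(j)$, where $f_a(X)=\mathbf z_a+\mathbf n_aX$ and $\mathbf n_a$ is noise. A single reply is then uniformly random. Suppose that the server sends the weights $(1,j,j)$ to user $j$, so that no request is answered twice. The replies are the values at $1,2,3$ of

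$$f_1(X)+X\bigl(f_2(X)+f_3(X)\bigr).$$

This polynomial has degree at most two and constant term $\mathbf z_1$. The server therefore learns $\mathbf x_1$.

Over several asynchronous rounds, the server does not need to control the weights.

**Proposition 1.** *Consider asynchronous LightSecAgg with unit weights, buffer size $2\le K\le N-1$, any MDS code and any amount of noise. A server that colludes with one user can recover any chosen update in $\lceil (U-1)/D\rceil$ rounds. Every request consists of $K$ updates with distinct owners, no user is asked to use a share twice, and the server also obtains a correct aggregate in every round.*

The proof is in Appendix A. For $N=100$ and $D=30$, the attack takes three rounds.

**Remark 1.** In each round of the attack, only $D$ users receive a deviating request. Their replies unmask nothing in that round, but the information in them accumulates. Our protocol makes the replies to a request with few supporters entirely random.

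## 4 FoldSecAgg Protocol

We first repair the three-user example. Give each request $w$ a distinct field element $h(w)$, called its *tag*. The owner of $a$ draws three more random vectors $\mathbf g_{a,0},\mathbf g_{a,1},\mathbf g_{a,2}$ and sends $j\mathbf g_{a,0},j\mathbf g_{a,1},j\mathbf g_{a,2}$ to user $j$. The reply of user $j$ becomes

$$\sum_a w_af_a(j)+j\sum_{a\in\operatorname{supp}w}\bigl(\mathbf g_{a,0}+h(w)\mathbf g_{a,1}+h(w)^2\mathbf g_{a,2}\bigr).$$

Two replies to the same request lie on a line whose constant term is $\sum_aw_a\mathbf z_a$. A random quadratic takes independent values at three distinct tags, so a reply to a request that nobody else received is uniform.

With $N$ users, the server can use $N$ distinct tags, which seems to call for $N$ extra sharings per update. We reduce this cost in two steps. First, each user holds a block of consecutive evaluation points instead of a single point. This is called *folding*, and it makes a quadratic in the tag sufficient for every $N$. Second, every request involves at least $\kappa$ honest owners, so each owner needs to supply only a $1/\kappa$ fraction of the extra noise.

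### 4.1 General Description of FoldSecAgg for Synchronous FL

Fix $1\le L<n$ and let

$$\tau=\Bigl\lfloor\frac{n}{L+1}\Bigr\rfloor,\qquad m=u-\tau .\tag{1}$$

The protocol requires $m\ge1$. Put $(r,s)=(3,12)$ if $L=1$. Otherwise put $r=4(L+1)$ and $s=r^2$.

Let $\mathbb F=\mathbb F_{q^e}$ satisfy $|\mathbb F|>(N+u)s$ and $|\mathbb F|\ge|\mathcal W|$. Fix an injective tag map $h:\mathcal W\to\mathbb F$, a primitive element $\gamma$, and an $\mathbb F_q$-linear identification of $\mathbb F$ with $\mathbb F_q^e$. Define the disjoint blocks

$$B_j=\{\gamma^{(j-1)s},\gamma^{(j-1)s+1},\dots,\gamma^{js-1}\},\qquad j\in[N+u].$$

Block $B_j$ belongs to user $j$ for $j\le N$. The masks are placed on $\Omega=B_{N+1}\cup\dots\cup B_{N+u}$.

Write $u/m=\mu/\nu$ in lowest terms, and split $\Omega$ into $\mu$ equal parts numbered modulo $\mu$. For $0\le c<\mu$, the *window* $\Omega_c$ is the union of parts $c,\dots,c+\nu-1$. Each window has $ms$ points, and each point of $\Omega$ lies in exactly $\nu$ windows. Let $Z_c(X)=\prod_{\beta\in\Omega_c}(X-\beta)$.

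We describe the protocol for models of length $d_0=esu\nu\kappa$. Longer models are cut into pieces of this length, which use independent randomness. Indices range over $0\le k<\kappa$, $0\le i<\nu$, $0\le c<\mu$ and $0\le\ell<r$.

**Offline encoding and sharing.** The owner of $a$ draws independent uniform polynomials over $\mathbb F$:

$$f_{a,k,i}\ \text{ of degree}<Us,\qquad\quad g_{a,c,\ell}\ \text{ of degree}<(T+\tau)s .$$

The mask $\mathbf z_a\in\mathbb F_q^{d_0}$ lists the values of all the $f_{a,k,i}$ on $\Omega$. The share of user $j$ lists the values of all the $f_{a,k,i}$ and $g_{a,c,\ell}$ on $B_j$.

**Masking and uploading.** The owner uploads $\tilde{\mathbf x}_a=\mathbf x_a+\mathbf z_a$.

**One-shot recovery.** On request $w\in\mathcal W$, user $j$ returns the values on $B_j$ of the $\mu\kappa$ polynomials

$$R_{w,c,k}=\sum_a w_a\sum_i\gamma^{ci}f_{a,k,i}\;+\;Z_c\sum_{a\in\operatorname{supp}w}\gamma^{k\,o(a)}\sum_\ell h(w)^\ell g_{a,c,\ell}.\tag{2}$$

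The server interpolates each $R_{w,c,k}$ from $U$ replies and evaluates it on $\Omega_c$, where the second term vanishes. It solves for $\sum_aw_a\mathbf z_a$ and subtracts this from $\sum_aw_a\tilde{\mathbf x}_a$.

### 4.2 Extension to Asynchronous FL

The description above does not refer to rounds, and (2) already allows weights. In asynchronous FL, each update is identified by its owner and a timestamp. A user who answers a request deletes the shares involved and refuses later requests that contain those updates. No other change is needed.

## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

In both theorems, $1\le L<n$ and $m$ is given by (1).

**Theorem 1.** *Suppose that $m\ge1$ and $d_0$ divides $d$. In both synchronous and asynchronous FL, FoldSecAgg is a locally dealt, $L$-private one-shot protocol with $\varepsilon=\delta=0$. Its uploads have length $d$, and*

$$\rho=\frac dm,\qquad \sigma=\frac du+\frac{r\,d}{m\kappa},$$

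*where $r=3$ for $L=1$ and $r=4(L+1)$ otherwise.*

**Theorem 2.** *Consider any one-shot protocol with decoding error $\delta$ that is $L$-private with error $\varepsilon$, either in synchronous FL, or in asynchronous FL with $L=1$. Suppose that $\varepsilon+(L+1)\delta<1-q^{-d}$, and put $d^*=d+\log_q\bigl(1-\varepsilon-(L+1)\delta\bigr)$.*

1. *We have $m\ge1$ and $\rho\ge d^*/m$.*
2. *If $L=1$ and the protocol is locally dealt, then $\sigma\ge\max\{d^*/u,\ d^*/(m\kappa)\}$.*

The proofs are in Appendices B and C. For $L=1$ we have $m=\lceil n/2\rceil-D$, which gives the following characterization.

**Corollary 1.** *In both settings, perfectly private one-shot aggregation against an equivocating server ($L=1$) is possible if and only if $T+2D<N$. In that case the minimum reply rate is*

$$\frac\rho d=\frac1{\lceil (N-T-2D)/2\rceil}.$$

*Allowing fixed errors with $\varepsilon+2\delta<1$ changes neither conclusion as $d\to\infty$.*

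**Remark 2.** For $L=1$ we have $2m\le n+1-2D\le u$. Equivocation therefore always at least doubles the optimal reply, even with a single dropout and no colluders. As $L$ grows, the rate $1/m$ decreases towards the honest-but-curious rate $1/u$.

**Remark 3.** The experiments of So et al. (2022) include $N=200$, $T=100$ and $D=60$. For these parameters no one-shot protocol is $1$-private. The best synchronous guarantee is $L=2$, and it requires replies of length $d/7$.

### 5.2 Complexity Analysis of FoldSecAgg

Table 1 compares the costs for $L=1$.

**Table 1.** Lengths per model symbol, where $m=\lceil(N-T-2D)/2\rceil$. The lower bound on shares is for locally dealt protocols.

| | LightSecAgg | FoldSecAgg | Lower bound |
|---|---|---|---|
| Server | honest but curious | equivocating | equivocating |
| Condition | $T+D<N$ | $T+2D<N$ | $T+2D<N$ |
| Reply | $1/u$ | $1/m$ | $1/m$ |
| Share | $1/u$ | $1/u+3/(m\kappa)$ | $\max\{1/u,\,1/(m\kappa)\}$ |

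**Offline cost.** The shares are always within a factor $4$ of the lower bound. They are asymptotically optimal whenever $m\kappa/u\to\infty$. In synchronous FL we have $\kappa=u$, so they exceed the shares of LightSecAgg by the factor $1+3/m$.

**Online cost.** Take $N=200$, $T=100$ and $D=20$ in synchronous FL. The reply grows from $d/80$ to $d/30$, which adds about $2\%$ to what a user sends to the server. The shares grow by $10\%$.

**Block length.** The price of folding and extraction is a larger block length $d_0$. In the same example with a $32$-bit field, $e=3$ suffices and $d_0=691{,}200$. The proof of Theorem 1 remains valid with any smaller positive integer in place of $\kappa$. This shortens the block and enlarges the shares, while the reply rate stays optimal.

## 6 Conclusion and Future Works

We determined when one-shot recovery can withstand a server that lies about dropouts, and the exact reply length that it requires. FoldSecAgg attains this length with nearly optimal shares, in both synchronous and asynchronous FL. Our results are theoretical, and we have not implemented the protocol. The exact minimum share size between the bounds of Table 1 remains open, as does the optimal asynchronous reply length for $L\ge2$. It would also be useful to shorten the block length and to handle adaptive corruption of users.

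# Appendix

## A Proof of Proposition 1

Let $a^*$ be the targeted honest update. In each round, take a fresh update $p$ of the colluder, and a set $G$ of $K-1$ fresh updates with distinct owners other than $o(a^*)$ and $o(p)$. Choose a set $J$ of at most $D$ users whose shares of $a^*$ are still unknown. Announce $G\cup\{a^*\}$ to the users in $J$, and $G\cup\{p\}$ to all the others.

At least $U$ users answer the second request. Their replies give the aggregate over $G\cup\{p\}$. By the MDS property they also give the whole codeword, that is, $\sum_{a\in G\cup\{p\}}[\tilde{\mathbf z}_a]_j$ for every $j\in[N]$. The colluder knows all the shares of $p$, so the server obtains $\sum_{a\in G}[\tilde{\mathbf z}_a]_j$ for every $j$. Subtracting this from the reply of $j\in J$ leaves $[\tilde{\mathbf z}_{a^*}]_j$.

The colluder holds one share of $a^*$ from the start, and each round yields up to $D$ more. After $\lceil(U-1)/D\rceil$ rounds the server has $U$ shares, decodes $\mathbf z_{a^*}$ and unmasks $\mathbf x_{a^*}$. Each user is asked about $a^*$ at most once, and every other update appears in only one round. ∎

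## B Proof of Theorem 1

We treat one piece, so $d=d_0$. For several pieces, the steps below apply to all pieces simultaneously, with the same oracle queries. A reply has $es\mu\kappa=d/m$ symbols of $\mathbb F_q$, and a share has $es(\nu\kappa+\mu r)=d/u+rd/(m\kappa)$.

**(Dropout-resiliency guarantee)** Since $m+T+\tau=U$, the polynomial $R_{w,c,k}$ has degree less than $Us$. Any $U$ replies therefore determine it. Fix $\beta\in\Omega$ and $k$. For each of the $\nu$ indices $c$ with $\beta\in\Omega_c$,

$$R_{w,c,k}(\beta)=\sum_{i=0}^{\nu-1}(\gamma^c)^i\sum_aw_af_{a,k,i}(\beta).$$

The elements $\gamma^c$ are distinct, so this Vandermonde system determines the $\nu$ inner sums. As $\beta$ and $k$ vary, these sums are the entries of $\sum_aw_a\mathbf z_a$.

**(Privacy guarantee)** We use the following lemma, which is proved in Appendix D.

**Lemma 1.** *Let $\mathcal H\subseteq[N]$ have size $n'$, and let $1\le\tau'\le n'$. Suppose that $n'\le r$ or*

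$$n'(r-1)(s-r+1)>r\bigl((n'-\tau')s-r\bigr).\tag{3}$$

*Let $v_0,\dots,v_{r-1}$ and $(v^{(y)})_{y\in\mathbb F}$ be independent uniform polynomials of degree less than $\tau's$. Then for every $J\subseteq\mathcal H$ and all tags $(h_j)_{j\in J}$ in $\mathbb F$, the vectors*

$$\Bigl(\sum_{\ell=0}^{r-1} h_j^\ell\,v_\ell(\beta)\Bigr)_{j\in J,\ \beta\in B_j}\qquad\text{and}\qquad\bigl(v^{(h_j)}(\beta)\bigr)_{j\in J,\ \beta\in B_j}$$

*have the same distribution.*

Let $|\mathcal T|=T'\le T$ and $\mathcal H=[N]\setminus\mathcal T$. Put $n'=N-T'$ and $\tau'=\tau+T-T'$. Then $n'\ge n$ and $n'-\tau'=n-\tau$.

We first check the hypothesis of the lemma. If $L=1$, the left side of (3) is $20n'$ and the right side is at most $36\lceil n'/2\rceil-9$. So (3) holds for $n'\ge4$, and otherwise $n'\le r$. If $L\ge2$, then $\tau\ge n/(2(L+1))=2n/r$, and

$$n'(r-1)(r^2-r+1)>n(r^3-2r^2)=rs\Bigl(n-\frac{2n}r\Bigr)\ge rs(n-\tau),$$

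which implies (3).

*Step 1: removing the known terms.* Let $B_{\mathcal T}=\bigcup_{j\in\mathcal T}B_j$ and $V(X)=\prod_{\beta\in B_{\mathcal T}}(X-\beta)$. For each honest update $a$, divide by $V$:

$$g_{a,c,\ell}=\bar g_{a,c,\ell}+V\,v_{a,c,\ell},\qquad \deg\bar g_{a,c,\ell}<T's,\quad\deg v_{a,c,\ell}<\tau's .$$

The remainders and quotients are independent and uniform. The colluders' shares determine the remainders and do not depend on the quotients.

Consider the reply of an honest user $j$ to $w$. The adversary can compute the terms that come from the remainders. It can also compute the terms that come from its own updates, since it chose the shares that $j$ received, whether or not they were well formed. After these terms are subtracted, the reply consists of the values on $B_j$ of

$$Q_{w,c,k}=F_{w,c,k}+Z_cV\sum_{\substack{a\in\operatorname{supp}w\\ a\text{ honest}}}\gamma^{k\,o(a)}\sum_\ell h(w)^\ell v_{a,c,\ell},\tag{4}$$

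where $F_{w,c,k}=\sum_{a\text{ honest}}w_a\sum_i\gamma^{ci}f_{a,k,i}$. We call these values the *reduced reply*.

*Step 2: independent noise for each request.* Consider a second experiment, in which the inner sum $\sum_\ell h(w)^\ell v_{a,c,\ell}$ in (4) is replaced by a uniform polynomial $v^w_{a,c}$ of degree less than $\tau's$, drawn independently for each $(a,c,w)$. We claim that the adversary's view has the same distribution in both experiments.

Fix the models, the adversary's coins, and all the polynomials $f$ and $\bar g$. Take any candidate sequence of honest replies. Feeding it to the adversary determines which user answers which request. An execution produces this sequence exactly when the replies to those requests, now fixed, take the prescribed values.

Each honest user answers at most one request that contains a given update $a$. It therefore evaluates the family $(v_{a,c,\ell})_\ell$ at no more than one tag. Distinct requests have distinct tags. Applying Lemma 1 independently to each pair $(a,c)$ shows that the candidate sequence has the same probability in both experiments. This proves the claim, and we work in the second experiment from now on.

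*Step 3: extraction.* The support of each $w\in\mathcal W$ contains honest updates of at least $\kappa$ distinct owners. The matrix $(\gamma^{k\,o(a)})_{k,a}$ in (4) thus contains an invertible $\kappa\times\kappa$ Vandermonde matrix. Hence the polynomials $\sum_a\gamma^{k\,o(a)}v^w_{a,c}$, indexed by $(w,c,k)$, are independent and uniform of degree less than $\tau's$.

Condition on all the $f$ and $\bar g$. The polynomial $Z_cV$ has degree $(m+T')s$, and $m+T'+\tau'=U$. So the $Q_{w,c,k}$ are independent, and each is uniform among the polynomials of degree less than $Us$ that agree with $F_{w,c,k}$ on $\Omega_c\cup B_{\mathcal T}$. By interpolation, we obtain two facts.

- (a) Each of the first $\tau'$ reduced replies to $w$ is uniform given everything that precedes it, whichever honest users are asked.
- (b) These $\tau'$ reduced replies and the values of $F_{w,c,k}$ on $\Omega_c\cup B_{\mathcal T}$ determine $Q_{w,c,k}$, and hence all later reduced replies to $w$.

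The values of $F_{w,c,k}$ on $B_{\mathcal T}$ are determined by the colluders' shares. Its values on $\Omega_c$ are determined by

$$\sum_{a\text{ honest}}w_a\mathbf z_a=\sum_{a\text{ honest}}w_a\tilde{\mathbf x}_a-\sum_{a\text{ honest}}w_a\mathbf x_a .\tag{5}$$

*Step 4: the simulator.* We have $|\Omega\cup B_{\mathcal T}|\le Us$ and $|B_{\mathcal T}|\le(T+\tau)s$. So, for any models, the honest uploads and the colluders' shares of honest updates are jointly uniform. The simulator draws them uniformly and runs the adversary.

For each request $w$, it draws the first $\tau'$ reduced replies uniformly. If a further honest user answers $w$, it queries the oracle at $w$, computes (5), and obtains all remaining reduced replies to $w$ from (b). To every reduced reply it adds the known terms of Step 1. By (a) and (b), the resulting view has exactly the real distribution.

It remains to count the queries. A query at $w$ is made only when $\tau'+1$ honest users answer $w$. In synchronous FL, these sets of users are disjoint for distinct requests. In asynchronous FL, they are disjoint for distinct requests that have an update in common. Since

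$$(L+1)(\tau'+1)\ge(L+1)(\tau+1)+T-T'>n+T-T'=n',$$

there are at most $L$ pairwise disjoint sets of this size. The simulator therefore respects its limit in both settings. ∎

## C Proof of Theorem 2

Fix a set $\mathcal T$ of exactly $T$ colluders, who follow the protocol and reveal their state to the server. Let the honest models be independent and uniform. For a vector $y$ indexed by the honest updates, write $\langle y,\mathbf x\rangle=\sum_ay_a\mathbf x_a$. Call a tuple $(y_0,\dots,y_L)$ *forbidden* if no set of queries allowed to the simulator, restricted to the honest updates, spans all of the $y_i$.

**Lemma 2.** *Let $(y_0,\dots,y_L)$ be forbidden. Suppose that from the view of some adversary, and independent coins, one can compute lists $\Lambda_0,\dots,\Lambda_L\subseteq\mathbb F_q^d$ of size at most $M$ with $\Pr[\langle y_i,\mathbf x\rangle\in\Lambda_i]\ge1-\delta$ for each $i$. Then $M\ge q^{d^*}$.*

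*Proof.* In the real execution, all the lists are correct with probability at least $1-(L+1)\delta$. When they are computed from the simulated view, this probability is at least $1-\varepsilon-(L+1)\delta$.

In the simulation, condition on all coins and all oracle answers. This fixes the queries and the lists, and $\mathbf x$ is uniform on the affine space defined by the answers. Some $y_i$ lies outside the span of the queries, so $\langle y_i,\mathbf x\rangle$ is uniform on $\mathbb F_q^d$. All the lists are therefore correct with probability at most $Mq^{-d}$. Comparing the two bounds proves the lemma. ∎

Choose disjoint sets $A_0,\dots,A_L$ of $\tau\ge1$ honest users each. For a set $S_i$ of updates, let $y_i$ be the indicator vector of its honest part.

**(Reply length)** In synchronous FL, pick $b_i\in A_{i-1}$ for $1\le i\le L$. Put $S_0=[N]$ and $S_i=[N]\setminus\{b_i\}$. Each $S_i$ has at least $U$ elements and contains $\mathcal T\cup A_i$. The span of the $y_i$ contains the all-one vector and $L<n$ distinct unit vectors. It has dimension $L+1$, so the tuple is forbidden.

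In asynchronous FL, let $S_0$ consist of one update from each of $K$ owners, including all of $\mathcal T$. Obtain $S_1$ by replacing one honest update $a\in S_0$ with another update of the same owner. Allowed queries have pairwise disjoint honest supports, each of size at least $\kappa\ge2$. Suppose they span both $y_0$ and $y_1$. The query containing $a$ has a nonzero coefficient in $y_0$ and a zero coefficient in $y_1$. Its honest support then lies in $S_0\setminus S_1=\{a\}$, a contradiction. So $(y_0,y_1)$ is forbidden.

In either setting, the adversary collects all uploads and announces $S_i$ to the users in $A_i$. It can also compute the colluders' replies to every $S_i$, so it has $T+\tau=U-m$ replies to each.

If $m\le0$, it decodes every aggregate and subtracts the colluders' models. Lemma 2 then applies with $M=1$, which contradicts $d^*>0$. Hence $m\ge1$.

For each $i$, fix $m$ further honest users outside $A_i$, taken from $S_i$ in synchronous FL. Form $\Lambda_i$ by running the decoder on all $q^{m\rho}$ possible values of their replies to $S_i$, and subtracting the colluders' models. One of these values is what those users would have sent had they received $S_i$. For that value, the decoder's input is exactly that of a truthful execution with request $S_i$, because a reply does not depend on what other users were told. So $\Lambda_i$ is correct with probability at least $1-\delta$, and Lemma 2 gives $m\rho\ge d^*$.

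**(Share length)** Now let $L=1$, and let the protocol be locally dealt.

For the bound $d^*/(m\kappa)$, we use sets $S_0,S_1$ with exactly $\kappa$ honest updates each. The asynchronous sets above have this property. In synchronous FL, choose $S_i\supseteq\mathcal T\cup A_i$ of size $U$, with $S_0$ omitting a member of $A_1$. This is possible because $T+\tau<U\le N-1$. Then $y_0$ and $y_1$ are distinct nonzero $0/1$ vectors, so they are linearly independent and form a forbidden pair.

Run the same adversary. The $m$ missing replies to $S_i$ are determined by $m\kappa$ shares of honest updates, together with shares that the colluders dealt. Enumerating the unknown shares gives lists of size at most $q^{m\kappa\sigma}$. Lemma 2 yields $m\kappa\sigma\ge d^*$.

For the bound $d^*/u$, let $y_0,y_1$ be the unit vectors of two honest updates. This pair is forbidden in both settings. Let the adversary send no requests. For each of the two updates $a$, fix a $0/1$ request that contains $a$, and $U$ permitted repliers that include $\mathcal T$. Generate all other updates of that request afresh, with zero models and independent coins. Since updates are dealt independently, these can be combined with the real upload and shares of $a$ to form a truthful execution whose aggregate is $\mathbf x_a$.

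The only inputs missing from that execution are the shares of $a$ held by the $u$ honest repliers. Enumerating them gives a list of size at most $q^{u\sigma}$ that contains $\mathbf x_a$ with probability at least $1-\delta$. Lemma 2 yields $u\sigma\ge d^*$. ∎

## D Proof of Lemma 1

We may assume $J=\mathcal H$, by assigning arbitrary tags to the remaining users and then taking marginals. Let $E=\bigcup_{j\in\mathcal H}B_j$, and write $h_\beta=h_j$ for $\beta\in B_j$. The two vectors in the lemma are uniform on linear subspaces $\mathcal R$ and $\mathcal I$ of $\mathbb F^E$, respectively. Clearly $\mathcal R\subseteq\mathcal I$, so it suffices to prove $\mathcal R^\perp\subseteq\mathcal I^\perp$.

Let $C\subseteq\mathbb F^E$ be the Reed–Solomon code of polynomials of degree less than $\tau's$, and put $t=(n'-\tau')s$. Its dual is a generalized Reed–Solomon code: there are nonzero constants $\alpha_\beta$ such that

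$$C^\perp=\{(\alpha_\beta\,p(\beta))_{\beta\in E}:\deg p<t\}.$$

Take $\lambda\in\mathcal R^\perp$. Since $v_0,\dots,v_{r-1}$ can be chosen separately,

$$\lambda^P:=\bigl(\lambda_\beta P(h_\beta)\bigr)_{\beta\in E}\in C^\perp\qquad\text{for every polynomial $P$ with }\deg P<r .\tag{6}$$

*Case 1: at most $r$ distinct tags occur on the support of $\lambda$.* This always holds if $n'\le r$. For each such tag, choose $P$ equal to $1$ there and to $0$ at the others. By (6), the part of $\lambda$ supported on any one tag lies in $C^\perp$. Hence $\lambda\in\mathcal I^\perp$.

*Case 2: more than $r$ distinct tags occur on the support of $\lambda$.* Then $n'>r$, so (3) holds, and we derive a contradiction. A nonzero $P$ of degree less than $r$ cannot vanish at all these tags. The map $P\mapsto\lambda^P$ is therefore injective. Applying it to the monomials gives linearly independent polynomials $p_0,\dots,p_{r-1}$ of degree less than $t$ with

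$$p_\ell(\beta)=h_\beta^\ell\,p_0(\beta)\qquad\text{for all }\beta\in E.\tag{7}$$

Consider the folded Wronskian

$$\Delta(X)=\det\bigl(p_\ell(\gamma^iX)\bigr)_{0\le i,\ell<r}.$$

Changing the basis of the span of the $p_\ell$ multiplies $\Delta$ by a nonzero constant. Choose a basis of monic polynomials with distinct degrees $d_\ell<t$. For this basis, the coefficient of $X^{\sum_\ell d_\ell}$ is the Vandermonde determinant $\det(\gamma^{id_\ell})$. It is nonzero because $\gamma$ has order greater than $t$. Thus $\Delta\ne0$ and

$$\deg\Delta\le rt-r(r+1)/2 .$$

Choosing instead a basis with distinct orders of vanishing at $0$ shows that $X^{r(r-1)/2}$ divides $\Delta$. So $\Delta$ has at most $r(t-r)$ nonzero roots, counted with multiplicity.

Now let $j\in\mathcal H$, and let $\beta$ be one of the first $s-r+1$ points of $B_j$. Then $\beta,\gamma\beta,\dots,\gamma^{r-1}\beta$ all lie in $B_j$. By (7), every row of the matrix at $X=\beta$ is a multiple of $(1,h_j,\dots,h_j^{r-1})$, so the matrix has rank at most one there. After invertible constant row operations, $r-1$ of its rows vanish at $\beta$. Hence $(X-\beta)^{r-1}$ divides $\Delta$.

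There are $n'(s-r+1)$ such points, all distinct and nonzero. It follows that $n'(r-1)(s-r+1)\le r(t-r)$, which contradicts (3). ∎

**Remark 4.** Lemma 1 fails without folding. If $s=1$ and each user's tag is its own evaluation point, the first vector in the lemma consists of values of a single polynomial of degree less than $\tau'+r-1$, while the second is uniform. This forces $r\ge n'-\tau'+1$. For any $s$, comparing dimensions when all tags are distinct gives $r\tau'\ge n'$. So $r=3$ is the smallest possible value in the lemma when $n'$ is odd and $\tau'=\lfloor n'/2\rfloor$.
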